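\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[unicode]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HYBRIDz}{\textsf{HYBRID}\ensuremath{_0}\xspace}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}

\title{Vertex Cuts of Any Fixed Size in $O(\log n)$ Rounds\\ in the \textsf{HYBRID} Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \HYBRIDz model with standard capacity, a vertex may send $O(1)$ messages of $O(\log n)$ bits per round over each input edge.
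It may also send and receive $O(\log n)$ messages per round that are addressed by identifier.
Hiraoka, Kitamura, and Izumi showed that spanning trees and articulation points can be computed in this setting in $O(\log n)$ rounds.
We show that the same bound holds for finding a vertex cut of any fixed size.
For every fixed $k$, our randomized algorithm finds a minimum vertex cut of a connected graph, or reports that no cut has at most $k$ vertices, in $O(\log n)$ rounds with high probability.
The hidden constants depend on $k$, and $\Omega(\log n)$ rounds are necessary for any capacity.

For fixed $k$, the algorithm also runs in $O(\log n)$ time on a randomized CRCW PRAM with $O(|E|+n\log^3n)$ processors.
To our knowledge, logarithmic time with near-linear work was previously known only for cuts of one or two vertices.

The main ingredient is a percolation estimate.
After a local preprocessing step, deleting each remaining candidate vertex with probability $q$ deletes an entire minimum cut with probability at least $q^k$, but leaves far fewer than $q^kn$ components in expectation.
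We use this gap to shrink the graph while preserving a small cut, and each shrinking step frees the capacity for a larger one.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
A hybrid network offers two ways to communicate.
The links of a fixed input graph $G=(V,E)$ can all be used at once, and a shared infrastructure reaches any known address but serves each vertex at a low rate.
The $(\lambda,\gamma)$-\HYBRIDz model~\cite{AHKSS,GHSW,HKI} allows $O(\lambda)$ messages per round over each input edge and $O(\gamma)$ \emph{global} messages per round at each vertex.
Following~\cite{HKI}, we call $(\lambda,\gamma)=(1,\log n)$ the \emph{standard capacity}, where $n=|V|$.

Global messages remove the dependence on the diameter.
However, the distance over which identifiers are known at most doubles in a round, so problems about the whole graph typically need $\Omega(\log n)$ rounds.
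It is natural to ask which of them can be solved in matching time.
G\"otte et al.~\cite{GHSW} computed spanning trees and biconnected components in $O(\log n)$ rounds with polylogarithmic global capacity, and Hiraoka, Kitamura, and Izumi~\cite{HKI} achieved this with standard capacity.
A network can thus learn in optimal time whether one vertex failure can disconnect it.

Both biconnectivity algorithms implement the reduction of Tarjan and Vishkin~\cite{TV}, which is specific to a single failure.
For several failures, a suitable algorithm is missing even with shared memory.
On a PRAM, logarithmic time and near-linear work are known for cuts of one or two vertices~\cite{TV,FRT}.
For larger cuts, the logarithmic-time algorithms of Khuller and Schieber~\cite{KhS} and of Cheriyan, Kao, and Thurimella~\cite{CKT} use at least quadratic work.
Jiang and Yun~\cite{JY} recently obtained near-linear work with polylogarithmic depth, using multiplicative weight updates and approximate shortest paths.
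Table~\ref{tab:related} compares these results with ours.

\begin{table}[t]
\centering
\caption{Finding a vertex cut of bounded size.
Factors that depend on the size bound are omitted, and $\widetilde O$ hides polylogarithmic factors.
The upper rows concern \HYBRIDz with $\lambda=1$, and the lower rows concern the PRAM.}
\label{tab:related}
\small
\begin{tabular}{@{}lllll@{}}
\hline
Reference & Cut size & Det/Rand & Time & Resources\\
\hline
G\"otte et al.~\cite{GHSW} & $1$ & Rand. & $O(\log n)$ & $\gamma=O(\log^5n)$\\
Hiraoka et al.~\cite{HKI} & $1$ & Rand. & $O(\log n)$ & $\gamma=O(\log n)$\\
\textbf{Theorem~\ref{thm:main}} & any fixed & Rand. & $O(\log n)$ & $\gamma=O(\log n)$\\
\hline
Tarjan and Vishkin~\cite{TV} & $1$ & Det. & $O(\log n)$ & $\widetilde O(|E|)$ work\\
Fussell et al.~\cite{FRT} & $2$ & Det. & $O(\log n)$ & $\widetilde O(|E|)$ work\\
Cheriyan et al.~\cite{CKT} & any fixed & Det. & $O(\log n)$ & $\widetilde O(n^2)$ work\\
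Jiang and Yun~\cite{JY} & any fixed & Rand. & $\poly(\log n)$ & $\widetilde O(|E|)$ work\\
\textbf{Theorem~\ref{thm:pram}} & any fixed & Rand. & $O(\log n)$ & $\widetilde O(|E|)$ work\\
\hline
\end{tabular}
\end{table}

\subsection{Main results}
A \emph{separator}, or vertex cut, is a vertex set whose removal leaves at least two connected components.
We consider two questions.
\begin{enumerate}
\item Can a separator of any fixed size be found in $O(\log n)$ rounds with standard capacity?
\item Can it be found in $O(\log n)$ parallel time with near-linear work?
\end{enumerate}
The answer to both is yes.
Throughout, \emph{with high probability} (w.h.p.) means with probability at least $1-n^{-\beta}$ for any prescribed constant $\beta$.
Hidden constants, including the one in the global capacity, may depend on $k$ and $\beta$.

\begin{theorem}
\label{thm:main}
Fix $k\ge1$.
On any connected input graph, the following can be achieved in $O(\log n)$ rounds w.h.p.\ in $(1,\log n)$-\HYBRIDz.
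If a separator of at most $k$ vertices exists, all vertices learn the same minimum separator.
Otherwise, all vertices learn that none exists.
\end{theorem}

In particular, $k$-vertex-connectivity can be decided in $O(\log n)$ rounds for every fixed $k$, with no assumption on degrees or diameter.
The usual doubling argument~\cite{AACWY,HKI} shows that this is optimal.

\begin{proposition}
\label{prop:lower}
For every fixed $k\ge1$ and any capacities, solving the problem of Theorem~\ref{thm:main} with probability at least $2/3$ requires $\Omega(\log n)$ rounds in \HYBRIDz.
This holds even if each vertex only has to learn whether it belongs to the chosen separator.
\end{proposition}

Edge cuts follow by a short reduction.

\begin{corollary}
\label{cor:edge}
For every fixed $k$, a minimum edge cut of a connected unweighted graph can be found, or the absence of a cut of at most $k$ edges reported, in $O(\log n)$ rounds w.h.p.\ in $(1,\log n)$-\HYBRIDz.
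\end{corollary}

The algorithm does not depend essentially on unbounded local computation, and so it also answers the second question.

\begin{theorem}
\label{thm:pram}
For every fixed $k$, a minimum separator of a connected graph can be found, or the absence of a separator of at most $k$ vertices reported, in $O(\log n)$ time w.h.p.\ on a randomized CRCW PRAM with $O(|E|+n\log^3n)$ processors.
\end{theorem}

Our constants are at least exponential in $k$, whereas the bounds of~\cite{JY} are polynomial in $k$.
The improvement is in the dependence on $n$.

\subsection{Technical overview}

\subsubsection{Overall approach}
Call a separator \emph{small} if it has at most $k$ vertices.
We first thin the input to $O(n)$ edges using $2k+1$ spanning forests from~\cite{HKI}.
The algorithm then runs in phases.
A phase with parameter $z$ either solves the problem or produces a graph that is $z$ times smaller and has a small separator exactly when the old graph does.
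It needs $z^{O(1)}\log n$ units of capacity per edge.
As in the clustering of~\cite{HKI}, a smaller graph leaves more capacity for each of its elements.
We can therefore start with a constant $z$ and raise it to a fixed power after each phase, which gives $O(\log\log n)$ phases.

\subsubsection{Locating the separator by percolation}
Let $S^*$ be a small minimum separator of an $N$-vertex graph.
Close each vertex with probability $q$, contract the open components, and connect them as far as possible through a random half of the closed vertices.
Mark the closed vertices that are used.
With probability $\Omega(q^k)$, all of $S^*$ is closed and a given $u\in S^*$ is its only usable vertex, in which case $u$ must be marked.
The number of marks is governed by the number of open components.
If that number is much smaller than $q^kN$, repeated trials distinguish $S^*$ from almost all other vertices.

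Separators that cut off few vertices can be found directly.
In their absence, a component of bounded size needs $k+1$ closed neighbors, so only $O(q^{k+1}N)$ such components are expected.
Large components are the difficulty.
For example, consider a ring of $k$-vertex cliques in which consecutive cliques are completely joined.
It has no small separator, yet it falls into $\Theta(q^kN)$ components.

The cause is the presence of large sets with a bounded number of neighbors, called \emph{protrusions}.
An exchange argument shows that each protrusion has only a bounded number of vertices that can belong to a canonically chosen $S^*$.
We never close the others.
Lemma~\ref{lem:percolation} shows that doing this for protrusions of size $\poly(1/q)$ suffices to bring the number of components polynomially below $q^kN$.

\subsubsection{Sublogarithmic time per phase}
Computing connected components in every phase would take $O(\log n\log\log n)$ rounds in total.
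We instead identify only the components of size $z^{O(1)}$, which takes $O(\log z)$ pointer-jumping steps.
In place of spanning forests we use subgraphs with $O(z^3)$ edges per vertex, which take $O(\log n/\log z)$ propagation steps.
Data are rearranged over a network of fan-in $(\log n)^{\Omega(1)}$.
A phase then takes
\begin{equation}
\label{eq:cost}
O\Bigl(\log z+\frac{\log n}{\log z}+\frac{\log n}{\log\log n}\Bigr)
\end{equation}
rounds, and each of the three terms sums to $O(\log n)$ over all phases.

The first phases shrink the graph by only a constant factor, so they cannot afford a factor $\log n$ in the output size.
This is why we select vertices by a vote among the trials.
It is also why the edge sparsification of \S\ref{subsec:edges} treats low and high degrees separately.

\subsection{Further related work}
Sequentially, small separators can be found in near-linear time~\cite{FNSYY}, and Korhonen~\cite{Kor} achieves linear time for fixed $k$.
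In \textsf{CONGEST}, Jiang and Mukhopadhyay~\cite{JM} use $\widetilde O(k^3(D+\sqrt n))$ rounds on graphs of diameter $D$.

We use several known ideas.
Weighing the survival probability of a cut against the shrinkage of the graph goes back to Karger and Stein~\cite{KaS}, and Ghaffari and Nowicki~\cite{GN} use growing contraction factors to approximate edge cuts.
Voting among random contractions is due to Ghaffari, Nowicki, and Thorup~\cite{GNT}.
Finding and simplifying sets with few neighbors is standard in parameterized algorithms~\cite{BFLPST,CCHPP}, and our percolation proof uses the classical sprinkling technique.
Our sparsification combines scan-first search~\cite{CKT}, random-shift clustering~\cite{MPX,EN}, and vertex sampling for fault tolerance~\cite{DK}.
We identify small components by traversal sequences and pointer jumping, as in~\cite{AKLLR,KNP}, and route by combining on a butterfly, as in~\cite{Ran,NCC}.

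\section{Preliminaries}
\label{sec:prelim}
The input $G=(V,E)$ is simple, undirected, and connected.
Each vertex has a distinct $O(\log n)$-bit identifier (ID) and starts out knowing $n$ and the IDs of its neighbors.
Rounds are synchronous, messages have $O(\log n)$ bits, random bits are private, and local computation is free.
In a round of $(1,\log n)$-\HYBRIDz, a vertex may send $O(1)$ messages over each incident edge.
It may also send $O(\log n)$ global messages to IDs it already knows, and receive $O(\log n)$ global messages.
Logarithms are binary, and we assume that $n$ exceeds a constant depending on $k$ and $\beta$.

\begin{theorem}[{\cite[Theorem~1.1 and Lemma~E.2]{HKI}}]
\label{thm:hki}
Let $J$ be a spanning subgraph of $G$ whose edges are known to their endpoints.
In $O(\log n)$ rounds w.h.p.\ in $(1,\log n)$-\HYBRIDz, every component of $J$ can compute a rooted spanning tree with a preorder numbering.
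It can also compute a \emph{well-formed tree}, that is, a rooted tree on its vertices of constant degree and depth $O(\log n)$ in which adjacent vertices know each other's IDs.
\end{theorem}

The \emph{size} of a graph $H$ is $|V(H)|+|E(H)|$.
Graphs are simple unless called multigraphs, and their vertices are named by $O(\log n)$-bit integers.
For $X\subseteq V(H)$, let $\partial X$ be the set of vertices outside $X$ with a neighbor in $X$.
A \emph{certificate} of $H$ is a spanning subgraph $H'$ such that, for every set $F$ of at most $k$ vertices, the components of $H'-F$ and $H-F$ have the same vertex sets.
Thus $H$ and $H'$ have the same small separators.

After an initial step, all data are kept in a \emph{table}, an array of $O(n\log n)$ positions.
Each position holds $O(1)$ records of $O(\log n)$ bits and is stored at a vertex of $G$, its \emph{host}.
We use three operations.
\begin{itemize}
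\item In a \emph{table operation}, each participating record supplies a key and a nonnegative integer value.
Among the records with its key, it learns the minimum value, the sum of all values, and the sum of the values at earlier positions.
\item In a \emph{link step}, each record sends $O(1)$ messages to records whose positions and hosts it knows, and each record receives $O(1)$ messages.
\item In a \emph{segment operation of length $\Delta$}, the table is divided into intervals of at most $\Delta$ positions.
Each record knows the ends of its interval and learns the maximum value in it.
\end{itemize}

\begin{lemma}
\label{lem:table}
After $O(\log n)$ rounds of preprocessing in $(1,\log n)$-\HYBRIDz, the following holds w.h.p.\ for any sequence of polynomially many operations.
A table operation takes $O(\log n/\log\log n)$ rounds, a link step takes $O(1)$ rounds, and a segment operation of length $\Delta$ takes $O(1+\log\Delta/\log\log n)$ rounds.
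\end{lemma}
The proof is in Appendix~\ref{app:table}.

With $O(1)$ table operations, every position can read a record specified by a key, together with that record's host.
We can likewise count and number the records of each key, remove duplicates, and compute prefix sums.
Combining prefix sums with reading, we can compact a table, make records with equal keys consecutive, and copy a range of positions many times.
We use these consequences without comment.
A graph is stored as one record per vertex and two per edge.

\begin{definition}
Let $2\le z\le\poly(n)$ be a power of two.
A procedure on a graph of size $m$ is \emph{$z$-cheap} if it uses at most $mz^{O(1)}\log n$ positions and consists of $O(1)$ table operations, $O(\log z+\log n/\log z)$ link steps, and $O(\log n/\log z)$ segment operations of length at most $z^{O(1)}\log n$.
\end{definition}
By Lemma~\ref{lem:table}, a $z$-cheap procedure that fits in the table runs within the bound~\eqref{eq:cost}.
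If it uses only $mz^{O(1)}$ positions, then $z^{O(1)}\log n$ simultaneous \emph{trials} of it are still $z$-cheap.
Each trial has its own fixed range of positions, keys, and random bits, so the outcomes are independent.

\section{Shrinking a graph while preserving a small separator}
\label{sec:shrink}

\subsection{Useful tools}
The first tool replaces the computation of connected components.

\begin{lemma}
\label{lem:group}
Let $H$ have size at most $m$, and let $2\le s\le z^{O(1)}$ be a power of two.
A $z$-cheap procedure using $mz^{O(1)}$ positions partitions $V(H)$ into \emph{groups} with the following properties.
\begin{enumerate}
\item Each group lies in one component, and each component with at most $s$ vertices is a group.
\item The components with more than $s$ vertices contain at most $4m/s$ groups in total, in expectation.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:group}.
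The second tool extends scan-first search~\cite{CKT} to several roots per component.

\begin{definition}[Scan]
An \emph{ordered clustering} of a multigraph $J$ is a partition of $V(J)$ into linearly ordered \emph{clusters}, in which every vertex except the first of its cluster has an earlier neighbor in that cluster.
A \emph{scan} of $J$ is obtained from an ordered clustering by selecting, for each vertex $y$ and each cluster $R$ containing a neighbor of $y$, one edge from $y$ to its earliest neighbor in $R$.
Loops are ignored.
\end{definition}

\begin{lemma}
\label{lem:scan}
A scan of $J$, viewed as a spanning subgraph, has the same components as $J$.
Moreover, let $J_1=J$ be a graph, let $E_i$ be a scan of $J_i$, and let $J_{i+1}=J_i-E_i$.
Then $E_1\cup\dots\cup E_{2k+1}$ forms a certificate of $J$.
\end{lemma}
\begin{proof}
Selected edges lead from every vertex to the first vertex of its cluster.
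For every edge $ab$, vertex $b$ selects an edge into the cluster of $a$.
This proves the first claim.

Suppose that the second claim fails for a set $F$ with $|F|\le k$.
Then $V(J)\setminus F$ splits into sides $A$ and $B$ such that no selected edge joins them, but some edge $ab$ of $J$ does, with $a\in A$ and $b\in B$.
This edge belongs to every $J_i$.

Fix $i$ and consider adjacency in $J_i$.
Let $R$ be the cluster of $a$ and $r$ its first vertex.
Put $Z=B$ if $r\notin B$, and $Z=A$ otherwise, so that $r\notin Z$.
Some vertex of $R$ has a neighbor in $Z$: this is $a$ in the first case, and an earlier neighbor of $a$ in the second.
Let $x$ be the earliest such vertex.
Every neighbor of $x$ in $Z$ has $x$ as its earliest neighbor in $R$, so all edges from $x$ to $Z$ lie in $E_i$.
Hence $x$ is not on the side opposite to $Z$.
It is not in $Z$ either, since then $x\ne r$ and an earlier neighbor of $x$ in $R$ would contradict the choice of $x$.
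Thus $x\in F$, and $x$ has a neighbor in $Z$ in $J_i$ but none in $J_{i+1}$.

This can happen only once for each of the at most $2k$ pairs $(x,Z)$, but it happens for all $2k+1$ values of $i$.
\end{proof}

\begin{lemma}
\label{lem:shift}
Let $J$ be a multigraph with $N$ vertices and $m$ edges, both polynomial in $n$, and let $1\le\Delta\le z^{O(1)}\log n$.
Each of the following can be computed by a $z$-cheap procedure using $O(N+m)$ positions.
\begin{enumerate}
\item If $J$ has maximum degree at most $\Delta$, a scan of $J$ with at most $2z^3N$ edges in expectation.
\item For arbitrary degrees, a spanning subgraph with the same components as $J$ and at most $2z^3(N+2m/\Delta)$ edges in expectation.
\end{enumerate}
\end{lemma}
The proof uses random shifts and is in Appendix~\ref{app:shift}.

\subsection{Reductions and parameters}

\begin{definition}[Reduction]
A nonempty graph $H'$ is a \emph{reduction} of $H$ if the following conditions hold.
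\begin{enumerate}
\item If $H$ has a small separator, then so does $H'$.
\item For every small separator $F$ of $H'$, the set $F\cap V(H)$ is a separator of $H$.
\end{enumerate}
\end{definition}
We always give new vertices names that have not been used before, so a reduction of a reduction of $H$ is a reduction of $H$.
The rest of this section proves the following theorem, which describes one phase.

\begin{theorem}
\label{thm:phase}
There is a constant $z_0$ such that, for every power of two $z$ with $z_0\le z\le\poly(n)$, a $z$-cheap procedure does the following w.h.p.
Given a graph $H$ of size $m=O(n)$, it returns a small separator of $H$, correctly reports that none exists, or returns a reduction of $H$ of size at most $m/z$.
\end{theorem}

We use the constants
\[
\varepsilon\coloneqq1-2^{-1/(3(k+8)(k+1))},\qquad
K\coloneqq2\lceil\varepsilon^{-2}\rceil,\qquad
f\coloneqq k2^{K^2},
\]
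and the parameters $s\coloneqq z^{(k+8)(k+1)}$ and $q\coloneqq z^{-(k+9)}$.
They satisfy $K\ge k$, $s\ge k$, and
\begin{equation}
\label{eq:params}
(qz)^{k+1}=1/s,\qquad (1-\varepsilon)^{3\log s}=1/z,\qquad sq^k=z^8.
\end{equation}
Hidden constants in this section do not depend on $z$.

Order vertex sets $S$ lexicographically by the pair $(|S|,\sum_{v\in S}2^v)$, identifying each vertex with its name.
This order is total, and replacing a subset of $S$ by an earlier set disjoint from the rest of $S$ gives an earlier set.
If $H$ has a small separator, let $S^*$ be the first one in this order.
Statements about $S^*$ are void otherwise.
As $S^*$ is a minimum separator, each of its vertices has a neighbor in every component of $H-S^*$.

\subsection{Protrusions and candidate vertices}
A \emph{protrusion} is a nonempty set $X\subseteq V(H)$ such that $H[X]$ is connected, $|X|\le s$, and $|\partial X|\le K$.

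\begin{lemma}
\label{lem:candidates}
W.h.p., a $z$-cheap procedure returns a small separator of $H$, correctly reports that none exists, or returns a set $P\subseteq V(H)$ of \emph{candidates} such that the following hold.
\begin{enumerate}
\item[(P1)] Every nonempty connected set $X$ with $|X|\le s$ has $|\partial X|\ge k+1$.
\item[(P2)] Every protrusion contains at most $f$ candidates.
\item[(P3)] $S^*\subseteq P$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Listing the protrusions.}
In each of $\Theta(s^K\log n)$ trials, delete every vertex independently with probability $1/s$ and apply Lemma~\ref{lem:group} to the remaining graph.
List each group $X$ that has no edge to another group and satisfies $|X|\le s$ and $|\partial X|\le K$, where $\partial X$ is taken in $H$.
Such a group is a component of the remaining graph, and hence a protrusion.
A given protrusion is listed in a trial with probability at least $(1-1/s)^ss^{-K}\ge s^{-K}/4$.
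It is determined by one of its vertices and $\partial X$, so there are polynomially many protrusions, and all are listed w.h.p.

If a listed $X$ has $|\partial X|\le k$ and $X\cup\partial X\ne V(H)$, return the separator $\partial X$.
Otherwise, if $|V(H)|\le2s$, report that there is no small separator.
This is correct, since a smallest component left by a small separator would be such a set $X$.
In the remaining case $|V(H)|>s+k$, and (P1) follows.

\emph{Choosing the candidates.}
Let $X$ be a protrusion, and let $T\subseteq X$ with $|T|\le k$.
The \emph{signature} of $T$ is the set of pairs of vertices in $\partial X$ that are adjacent to a common component of $H[X\setminus T]$.
For each signature that occurs, the first set $T$ with that signature is a \emph{representative} for $X$.
Discard every vertex of $X$ that lies in no representative for $X$.
Let $P$ consist of the vertices that are not discarded for any protrusion.
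There are at most $2^{K^2}$ signatures, which gives (P2).

For (P3), we show that $T^*=S^*\cap X$ is a representative for every protrusion $X$.
Let $T$ be the representative with the signature of $T^*$, and let $S=(S^*\setminus T^*)\cup T$.
Form a graph $Q$ from $H-(X\cup S^*)$ by adding an edge for each pair of this signature that avoids $S^*$.
Two vertices of $Q$ are connected in $Q$ if and only if they are connected in $H-S^*$, because the added edges represent exactly the passages through $X\setminus T^*$.
The same equivalence holds for $H-S$.
By (P1), every component of $H-S^*$ has more than $s$ vertices and therefore meets $Q$.
So $Q$ is disconnected, and $S$ is a separator.
If $T\ne T^*$, then $S$ precedes $S^*$, a contradiction.

\emph{Implementation.}
For each listed occurrence of a protrusion $X$, number the vertices of $X$ and those of $\partial X$.
For each trial and each tuple in $\{0,\ldots,s\}^k$, copy the disjoint union of the graphs $H[X]$ listed in that trial, and delete the vertices whose numbers occur in the tuple.
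All components of these copies have at most $s$ vertices, so Lemma~\ref{lem:group} identifies them exactly.
Then $O(K^2)$ table operations determine the signatures.
One more selects the representatives, by comparing sets first by cardinality and then by their names in decreasing order.
Another $O(k)$ operations determine $P$.
The total number of positions is $ms^{O(1)}\log n$.
\end{proof}

\subsection{The percolation estimate}

\begin{lemma}
\label{lem:percolation}
Assume (P1) and (P2).
Close each candidate independently with probability $q$, and call all other vertices open.
The expected number of components of the subgraph induced by the open vertices is $O(|V(H)|/s)$.
\end{lemma}
\begin{proof}
Let $N=|V(H)|$.
First close each candidate with probability $qz$.
Then perform $\tau=3\log s$ steps, each of which reopens every closed vertex independently with probability $\varepsilon$.
By~\eqref{eq:params}, the final distribution is the one in the statement.
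At every time, the candidates are closed independently with probability at most $qz$.

\emph{Pieces and territories.}
A \emph{piece} is an open component, or a single closed vertex with no open neighbor.
Let $n_t$ be the number of pieces after $t$ steps.
Every piece after a step contains a piece from before the step.
Indeed, a closed vertex with no open neighbor had none earlier, and a component consisting only of newly opened vertices consists of former pieces.
Consequently, if $j$ old pieces each end up in a common piece with another old piece, the number of pieces drops by at least $j/2$.

Fix the state after $t$ steps, and assign each closed vertex that is not a piece to one adjacent open component.
The \emph{territory} of a piece consists of the piece and the vertices assigned to it.
The territories partition $V(H)$.
An \emph{exit} of an open component $X$ is an edge with exactly one endpoint in its territory.
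An exit has one or two closed endpoints.
If these are all reopened, $X$ is joined to the piece that owns the other endpoint.

For each open component, choose a maximal family of exits whose sets of closed endpoints are pairwise disjoint.
Call the component \emph{active} if this family has at least $K/2$ members.
An active component is joined to another piece in the next step with probability at least $1-(1-\varepsilon^2)^{K/2}\ge1/2$.
If $b_t$ is the number of pieces that are not active components, we obtain
\begin{equation}
\label{eq:recurrence}
\Ex[n_{t+1}]\le\Ex[n_t]-\tfrac14\Ex[n_t-b_t]=\tfrac34\Ex[n_t]+\tfrac14\Ex[b_t].
\end{equation}

\emph{Few pieces are inactive.}
By (P1), every vertex has at least $k+1$ neighbors.
The expected number of closed pieces is therefore at most $N(qz)^{k+1}=N/s$.

Now let $X$ be an inactive open component, and let $Z$ be the set of closed endpoints in its family of exits.
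Then $|Z|\le K$, and by maximality $Z$ contains an endpoint of every exit of $X$.
Let $X'$ be the component of $H-Z$ that contains $X$.
It lies inside the territory of $X$, and $\partial X'\subseteq Z$.
Since territories are disjoint, at most $N/s$ inactive components have $|X'|>s$.
For all others, $X'$ is a protrusion.
By (P2), such a component $X$ contains at most $f$ candidates, and by (P1) it has at least $k+1$ neighbors, all closed.

We bound the probability that a fixed vertex $v$ lies in an open component with at most $f$ candidates and at least $k+1$ neighbors.
Explore the open component of $v$, querying the state of each candidate when it is first encountered.
In the event considered, at most $f$ answers are ``open'' and at least $k+1$ are ``closed''.
So at least $k+1$ of the first $f+k+1$ answers are ``closed''.
Given the earlier answers, each answer is ``closed'' with probability at most $qz$.
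The event thus has probability at most $\binom{f+k+1}{k+1}(qz)^{k+1}=O(1/s)$.
Summing over $v$ and adding the two earlier contributions gives $\Ex[b_t]=O(N/s)$, uniformly in $t$.

Finally, \eqref{eq:recurrence} gives $\Ex[n_\tau]\le(3/4)^{3\log s}N+\max_t\Ex[b_t]=O(N/s)$, because $(3/4)^3<1/2$.
\end{proof}

\subsection{Selecting vertices by voting}

\begin{lemma}
\label{lem:vote}
Assume (P1)--(P3).
W.h.p., a $z$-cheap procedure computes a set $M\subseteq V(H)$ with $S^*\subseteq M$ and $|M|=O(m/z^5)$.
\end{lemma}
\begin{proof}
A trial has three steps.
\begin{enumerate}
\item Close each candidate with probability $q$, and make each closed vertex a \emph{probe} with probability $1/2$, all independently.
Apply Lemma~\ref{lem:group} to the subgraph induced by the open vertices.
\item Build a multigraph $J$ on the groups.
For each probe $u$ with open neighbors $v_1,\ldots,v_d$ and each $2\le i\le d$, add an edge labeled $u$ between the groups of $v_1$ and $v_i$.
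\item Apply Lemma~\ref{lem:shift}(2) to $J$ with $\Delta=s$, and mark the labels of the selected edges.
\end{enumerate}
By Lemmas~\ref{lem:percolation} and~\ref{lem:group}, $J$ has $O(m/s)$ vertices in expectation, and it has at most $m$ edges.
A trial therefore marks $O(z^3m/s)$ vertices in expectation.

Let $u\in S^*$, and choose neighbors $v,v'$ of $u$ in different components of $H-S^*$.
Consider the event that all of $S^*$ is closed, $u$ is its only probe, and $v$ and $v'$ are open.
By (P3), its probability is at least $(q/2)^k(1-q)^2\ge p$, where $p\coloneqq2^{-k-2}q^k$.
In this event, every group lies in one component of $H-S^*$.
An edge of $J$ with a label $u'\ne u$ joins two groups in the component containing $u'$.
The groups of $v$ and $v'$ are connected in $J$, and hence in the selected subgraph.
That subgraph must contain an edge labeled $u$, so $u$ is marked.

Run $r=\Theta(s\log n)$ trials, and let $M$ be the set of vertices marked in at least $pr/2$ of them.
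By~\eqref{eq:params}, $ps=2^{-k-2}z^8$.
With a sufficiently large constant in $r$, a Chernoff bound gives $S^*\subseteq M$ w.h.p.
The numbers of marks in the trials, divided by $m$, are independent variables in $[0,1]$.
A second Chernoff bound shows that the total number of marks is $O(rz^3m/s)$ w.h.p.
Hence $|M|=O(z^3m/(ps))=O(m/z^5)$.
\end{proof}

\subsection{Removing the other vertices}
Let $M\subseteq V(H)$, and partition $V(H)\setminus M$ into groups that each lie in one component of $H-M$.
Give each group $Y$ a set of $k+1$ \emph{anchors}.
If $|\partial Y\cap M|\ge k+1$, take them from $\partial Y\cap M$.
Otherwise create $k+1$ new vertices for $Y$.
Let $\alpha(v)$ be the anchor set of the group of $v$ if $v\notin M$, and let $\alpha(v)=\{v\}$ if $v\in M$.

The \emph{anchor graph} $H'$ consists of $M$ and the new vertices.
Two distinct vertices are adjacent in $H'$ if they lie in a common set $\alpha(v)$, or if they lie in $\alpha(u)$ and $\alpha(v)$, respectively, for an edge $uv$ of $H$.
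Its size is $O(m)$, and $O(1)$ table operations construct it from the groups.

\begin{lemma}
\label{lem:anchor}
For any $H$, $M$, and groups as above, the following hold.
\begin{enumerate}
\item Every small separator $S\subseteq M$ of $H$ is a separator of $H'$.
\item For every small separator $F$ of $H'$, the set $F\cap M$ is a separator of $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Each group lies in one component of $H-S$.
Assign each vertex of $M\setminus S$ to its own component of $H-S$, and each new vertex to the component containing its group.
For $v\notin S$, the set $\alpha(v)\setminus S$ is nonempty, and all of its vertices are assigned to the component of $v$.
For $v\in S$, this set is empty.
Hence no edge of $H'-S$ joins vertices assigned to different components, and every component of $H-S$ is assigned some vertex.
So $H'-S$ is disconnected.

(2) For each vertex $v$ of $H-(F\cap M)$, the set $\alpha(v)\setminus F$ is a nonempty clique.
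Map $v$ to the component of $H'-F$ containing this clique.
Adjacent vertices have the same image.
Every vertex of $H'-F$ belongs to one of these cliques, so the map is onto.
Thus $H-(F\cap M)$ has at least two components.
\end{proof}

\subsection{Removing edges}
\label{subsec:edges}

\begin{lemma}
\label{lem:edges}
Let $J$ be a graph with $N$ vertices and size at most $m=O(n)$.
W.h.p., a $z$-cheap procedure computes a certificate of $J$ with $O(z^3N+m/z^2)$ edges.
\end{lemma}
\begin{proof}
Let $\Delta=z^5\lceil\log n\rceil$.
Call a vertex \emph{light} if its degree is at most $\Delta$, and \emph{heavy} otherwise.
There are at most $2m/\Delta$ heavy vertices.

\emph{Edges between light vertices.}
On the subgraph induced by the light vertices, compute $2k+1$ successive scans as in Lemma~\ref{lem:scan}, and keep their edges.
For each scan, take the smallest result among $\Theta(\log n)$ trials of Lemma~\ref{lem:shift}(1).
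By Markov's inequality, it has at most $4z^3N$ edges w.h.p.

\emph{Edges at heavy vertices.}
Each light vertex chooses $k+1$ heavy neighbors, or all of them if it has fewer, and keeps the edges to them.
A \emph{connector} is an edge between two heavy vertices, or a path $xyx'$ in which $y$ is light, $x$ is chosen by $y$, and $x'$ is another heavy neighbor of $y$.
There are at most $(k+1)m$ connectors.

Run $\Theta(\log n)$ trials.
In each, every vertex survives independently with probability $1/2$.
The connectors whose vertices all survive form the edges of a multigraph on the heavy vertices.
Apply Lemma~\ref{lem:shift}(2) to it with the present $\Delta$.
For any set of survivors, the expected number of selected connectors is at most $b\coloneqq4(k+2)z^3m/\Delta$.
Accept the trial if it selects at most $2b$ connectors, and in that case keep all their edges.
The accepted trials contribute $O(b\log n)=O(m/z^2)$ edges in total.

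\emph{Correctness.}
Fix a set $F$ of at most $k$ vertices and a connector disjoint from $F$.
With probability at least $2^{-k-4}$, the connector survives a given trial, no vertex of $F$ does, and the trial is accepted.
The ends of the connector are then joined by a path of kept edges that avoids $F$.
There are polynomially many choices of $F$ and the connector, so w.h.p.\ such a path exists for all of them.

It remains to check that the ends of every edge of $J-F$ are joined by a path of kept edges that avoids $F$.
For two light ends this is Lemma~\ref{lem:scan}, and an edge with two heavy ends is a connector.
Let $yx'$ be an edge with $y$ light and $x'$ heavy.
If $y$ chose $x'$, the edge is kept.
Otherwise $y$ chose $k+1$ other vertices, including some $x\notin F$.
The edge $yx$ is kept, and the connector $xyx'$ avoids $F$, so $x$ is joined to $x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
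Apply Lemma~\ref{lem:candidates}.
If it does not settle the problem, compute $M$ by Lemma~\ref{lem:vote}.

Run $\Theta(\log n)$ trials of Lemma~\ref{lem:group} on $H-M$, and choose one that minimizes the number of groups needing new anchors.
By (P1), a component of $H-M$ with at most $s$ vertices has at least $k+1$ neighbors in $M$ and needs no new anchors.
By Lemma~\ref{lem:group}(2) and Markov's inequality, w.h.p.\ at most $8m/s$ groups of the chosen trial need them.
The anchor graph therefore has $O(m/z^5)$ vertices and size $O(m)$.
Since $S^*\subseteq M$, it is a reduction of $H$ by Lemma~\ref{lem:anchor}.

Return the certificate of the anchor graph given by Lemma~\ref{lem:edges}.
It is also a reduction of $H$, and its size is at most $Cm/z^2$ for a constant $C$ independent of $z$.
Take $z_0\ge C$.
The phase consists of a constant number of $z$-cheap procedures on graphs of size $O(m)$, so it is $z$-cheap.
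\end{proof}

\section{Minimum separators and edge cuts}
\label{sec:main}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to find some small separator if one exists.
Running that algorithm with the bounds $1,\ldots,k$ in turn, and stopping at the first success, gives a minimum separator.

\emph{Initial sparsification.}
Let $J_1=G$.
For $i=1,\ldots,2k+1$, apply Theorem~\ref{thm:hki} to $J_i$.
The components of $J_i$, each in preorder, form an ordered clustering.
Neighbors exchange their preorder numbers over input edges.
Each non-isolated vertex then selects the edge to its earliest neighbor in $J_i$ and notifies that neighbor.
This gives a scan $E_i$, and we put $J_{i+1}=J_i-E_i$.
By Lemma~\ref{lem:scan}, the union $H_0$ of these scans is a certificate of $G$.
Each vertex selects at most $2k+1$ edges, so $H_0$ has size $m_0=O(n)$ and can be written into the table in $O(1)$ rounds (Appendix~\ref{app:table}).
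This step takes $O(\log n)$ rounds.

\emph{Phases.}
Choose an integer constant $c\ge1$ such that the procedure of Theorem~\ref{thm:phase} uses at most $mz^c\log n$ positions.
Choose an integer constant $g_0\ge\max\{c,\log z_0\}$, and put $g_{j+1}=g_j+\lfloor g_j/c\rfloor$.
Phase $j$ applies Theorem~\ref{thm:phase} with $z=2^{g_j}$ to the current graph $H_j$ of size $m_j$.
If it returns a reduction $H_{j+1}$, we continue with that graph.

Since $m_{j+1}\le m_j2^{-g_j}$ and $cg_{j+1}\le(c+1)g_j$, induction gives
\[
m_j2^{cg_j}\le m_02^{cg_0}=O(n).
\]
Every phase therefore fits in a table of $O(n\log n)$ positions.
As $m_j\ge1$, every executed phase also has $g_j=O(\log n)$.
On the other hand, $g_{j+1}\ge(1+\frac1{2c})g_j$.
Hence there are $O(\log\log n)$ phases, $\sum_jg_j=O(\log n)$, and $\sum_j1/g_j=O(1)$.
By~\eqref{eq:cost}, the total number of rounds is
\[
\sum_jO\Bigl(g_j+\frac{\log n}{g_j}+\frac{\log n}{\log\log n}\Bigr)=O(\log n).
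\]

W.h.p.\ all phases succeed, and then every $H_j$ is a reduction of $G$.
If the last phase reports that there is no small separator, then $G$ has none.
If it returns $F$, then $F\cap V$ is a small separator of $G$.
The answer consists of at most $k$ IDs and is broadcast over a well-formed tree of $G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
The ends of an edge of $G$ omitted from $H_0$ are connected in each of the $2k+1$ disjoint scans.
Hence, for every set $D$ of at most $k$ edges, $G-D$ and $H_0-D$ have the same components.

Subdivide each edge of $H_0$, let $M$ be the set of subdividing vertices, and make each original vertex a group.
A subset of $M$ is a separator of the subdivided graph exactly when deleting the corresponding edges disconnects $H_0$.
By Lemma~\ref{lem:anchor}, the anchor graph has a small separator if and only if $G$ has a cut of at most $k$ edges, and any small separator $F$ yields such a cut $F\cap M$.
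The anchor graph has size $O(n)$, so we run the phases on it.
Trying the bounds $1,\ldots,k$ in turn gives a minimum cut.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Partition the vertices into cliques $L_1,\ldots,L_{2\ell}$ of at least $k+1$ vertices each, where $\ell=\Omega(n)$.
In $G_0$, consecutive cliques are completely joined, except that $L_\ell$ and $L_{\ell+1}$ are joined by a matching of $k$ edges.
The graph $G_1$ additionally joins $L_1$ and $L_{2\ell}$ completely.
Then $G_1$ has no small separator.
The graph $G_0$ has small separators, and each consists of one endpoint of every matching edge.

By induction, at the start of round $t$ a vertex knows only IDs of vertices within distance $2^{t-1}$ in $G_1$.
Its state after $t$ rounds thus depends only on initial states and random bits within distance $2^t-1$.
If $2^t\le\ell-1$, the outputs in $L_\ell\cup L_{\ell+1}$ have the same joint distribution on the two graphs.
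Some of these vertices must declare membership in the separator on $G_0$, and none may do so on $G_1$.
\end{proof}

\section{Application to the PRAM}
We use the following results for the CRCW PRAM.
With $\kappa N$ processors, $2\le\kappa\le N$, any $N$ keys can be placed in sorted order in an array of $O(N)$ cells in $O(\log N/\log\kappa)$ time w.h.p.~\cite{HR}.
Prefix sums of $N$ integers of $O(\log N)$ bits take $O(\log N/\log\log N)$ time with $N$ processors~\cite{CV}.
A spanning forest with preorder numbers takes $O(\log n)$ time with $O(n+|E|)$ processors~\cite{TV}.

\begin{proof}[Proof of Theorem~\ref{thm:pram}]
The initial sparsification takes $O(\log n)$ time with $O(n+|E|)$ processors.
In the phases, the only expensive local computation is the search for a universal word in Appendix~\ref{app:group}.
We replace that word by the concatenation of $\Theta(\log n)$ random words of the same length.
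Each is universal with probability at least $1/2$, and a word containing a universal subword is universal, so the concatenation is universal w.h.p.
This enlarges the table to $O(n\log^2n)$ positions and adds $O(\log\log n)$ link steps per phase.

Use $\lceil\log n\rceil$ processors per position.
A link step takes constant time.
Sorting with $\kappa=\lceil\log n\rceil$ and compacting by prefix sums takes $O(\log n/\log\log n)$ time.
For a table operation, sort once by key and position and once by key and value.
Prefix sums number the runs of equal keys and give all required sums, and concurrent reads distribute the results.
The maximum of $d$ values takes constant time with $d^2$ processors.
A tree of fan-in $d=\lceil\log n\rceil$ therefore performs a segment operation in $O(1+\log\Delta/\log\log n)$ time.

All sampling probabilities in the algorithm are powers of $1/2$, and a truncated shift in Appendix~\ref{app:shift} can be drawn in $O(\log n/\log z)$ steps.
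The remaining computation takes $O(1)$ word operations per record and operation.
Each phase thus runs within the bound~\eqref{eq:cost}, and the analysis of \S\ref{sec:main} applies.
\end{proof}

\section{Conclusion}
For every fixed $k$, the randomized complexity of finding a separator of at most $k$ vertices in \HYBRIDz with standard capacity is $\Theta(\log n)$ rounds.
The same algorithm gives logarithmic time and near-linear work on a CRCW PRAM.

Our algorithm returns one minimum separator, whereas for $k=1$ all articulation points and biconnected components can be computed~\cite{HKI}.
We do not know whether a decomposition along all small separators, such as that of~\cite{Kor}, can be computed in $O(\log n)$ rounds.
We also leave open whether $\poly(k)\log n$ rounds suffice and whether randomness is necessary.

\begin{thebibliography}{99}
\small

\bibitem{AKLLR}
R.~Aleliunas, R.~M. Karp, R.~J. Lipton, L.~Lov\'asz, and C.~Rackoff.
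Random walks, universal traversal sequences, and the complexity of maze problems.
In \emph{FOCS}, 1979.

\bibitem{AACWY}
D.~Angluin, J.~Aspnes, J.~Chen, Y.~Wu, and Y.~Yin.
Fast construction of overlay networks.
In \emph{SPAA}, 2005.

\bibitem{NCC}
J.~Augustine, M.~Ghaffari, R.~Gmyr, K.~Hinnenthal, F.~Kuhn, J.~Li, and C.~Scheideler.
Distributed computation in node-capacitated networks.
In \emph{SPAA}, 2019.

\bibitem{AHKSS}
J.~Augustine, K.~Hinnenthal, F.~Kuhn, C.~Scheideler, and P.~Schneider.
Shortest paths in a hybrid network model.
In \emph{SODA}, 2020.

\bibitem{BFLPST}
H.~L. Bodlaender, F.~V. Fomin, D.~Lokshtanov, E.~Penninkx, S.~Saurabh, and D.~M. Thilikos.
(Meta) kernelization.
\emph{J. ACM}, 63(5), 2016.

\bibitem{CKT}
J.~Cheriyan, M.-Y. Kao, and R.~Thurimella.
Scan-first search and sparse certificates: An improved parallel algorithm for $k$-vertex connectivity.
\emph{SIAM J. Comput.}, 22(1), 1993.

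\bibitem{CCHPP}
R.~Chitnis, M.~Cygan, M.~Hajiaghayi, M.~Pilipczuk, and M.~Pilipczuk.
Designing FPT algorithms for cut problems using randomized contractions.
\emph{SIAM J. Comput.}, 45(4), 2016.

\bibitem{CV}
R.~Cole and U.~Vishkin.
Faster optimal parallel prefix sums and list ranking.
\emph{Inf. Comput.}, 81(3), 1989.

\bibitem{DK}
M.~Dinitz and R.~Krauthgamer.
Fault-tolerant spanners: Better and simpler.
In \emph{PODC}, 2011.

\bibitem{EN}
M.~Elkin and O.~Neiman.
Efficient algorithms for constructing very sparse spanners and emulators.
In \emph{SODA}, 2017.

\bibitem{FNSYY}
S.~Forster, D.~Nanongkai, T.~Saranurak, L.~Yang, and S.~Yingchareonthawornchai.
Computing and testing small connectivity in near-linear time and queries via fast local cut algorithms.
In \emph{SODA}, 2020.

\bibitem{FRT}
D.~Fussell, V.~Ramachandran, and R.~Thurimella.
Finding triconnected components by local replacement.
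\emph{SIAM J. Comput.}, 22(3), 1993.

\bibitem{GN}
M.~Ghaffari and K.~Nowicki.
Massively parallel algorithms for minimum cut.
In \emph{PODC}, 2020.

\bibitem{GNT}
M.~Ghaffari, K.~Nowicki, and M.~Thorup.
Faster algorithms for edge connectivity via random 2-out contractions.
In \emph{SODA}, 2020.

\bibitem{GHSW}
T.~G\"otte, K.~Hinnenthal, C.~Scheideler, and J.~Werthmann.
Time-optimal construction of overlay networks.
\emph{Distributed Computing}, 36(3), 2023.

\bibitem{HR}
T.~Hagerup and R.~Raman.
Waste makes haste: Tight bounds for loose parallel sorting.
In \emph{FOCS}, 1992.

\bibitem{HKI}
S.~Hiraoka, N.~Kitamura, and T.~Izumi.
Improved (minimum) spanning tree construction in the HYBRID model.
arXiv:2611.27145, 2026.

\bibitem{JM}
Y.~Jiang and S.~Mukhopadhyay.
Finding a small vertex cut on distributed networks.
In \emph{STOC}, 2023.

\bibitem{JY}
Y.~Jiang and C.~Yun.
Parallel small vertex connectivity in near-linear work and polylogarithmic depth.
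arXiv:2504.06033, 2025.

\bibitem{KNP}
D.~R. Karger, N.~Nisan, and M.~Parnas.
Fast connected components algorithms for the EREW PRAM.
\emph{SIAM J. Comput.}, 28(3), 1999.

\bibitem{KaS}
D.~R. Karger and C.~Stein.
A new approach to the minimum cut problem.
\emph{J. ACM}, 43(4), 1996.

\bibitem{KhS}
S.~Khuller and B.~Schieber.
Efficient parallel algorithms for testing $k$-connectivity and finding disjoint $s$-$t$ paths in graphs.
\emph{SIAM J. Comput.}, 20(2), 1991.

\bibitem{Kor}
T.~Korhonen.
Linear-time algorithms for $k$-edge-connected components, $k$-lean tree decompositions, and more.
arXiv:2411.02658, 2024.

\bibitem{Lei}
T.~Leighton.
Tight bounds on the complexity of parallel sorting.
\emph{IEEE Trans. Comput.}, 34(4), 1985.

\bibitem{MPX}
G.~L. Miller, R.~Peng, and S.~C. Xu.
Parallel graph decompositions using random shifts.
In \emph{SPAA}, 2013.

\bibitem{Ran}
A.~G. Ranade.
How to emulate shared memory.
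\emph{J. Comput. Syst. Sci.}, 42(3), 1991.

\bibitem{SSS}
J.~P. Schmidt, A.~Siegel, and A.~Srinivasan.
Chernoff--Hoeffding bounds for applications with limited independence.
\emph{SIAM J. Discrete Math.}, 8(2), 1995.

\bibitem{TV}
R.~E. Tarjan and U.~Vishkin.
An efficient parallel biconnectivity algorithm.
\emph{SIAM J. Comput.}, 14(4), 1985.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:table}}
\label{app:table}

\paragraph*{Preprocessing.}
Build a well-formed tree of $G$ by Theorem~\ref{thm:hki}.
One upward and one downward pass number the vertices $0,\ldots,n-1$ in preorder.
The downward pass also tells each vertex the ID of the vertex following its subtree, so that consecutive vertices can learn each other's IDs.

Let $d\ge2$ be a power of two with $d=\Theta(\log^{1/3}n)$.
Each vertex $i$ learns the IDs of all existing vertices $i\pm jd^t$ with $1\le j\le d$ and $t\ge0$, by doubling.
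Once every vertex knows them for a given $t$ and all $j\le2^a<d$, it sends these $O(d)$ IDs to the vertices $i\pm2^ad^t$.
This extends the knowledge to $j\le2^{a+1}$, and reaching $j=d$ starts the next value of $t$.
The process takes $O(\log n)$ rounds.

The hosts are the first $n'$ vertices, where $n'$ is the largest power of two not exceeding $n$.
Host $i$ stores the $i$th interval of $B=\Theta(\log n)$ positions.
A vertex $i\ge n'$ knows host $i-n'$ and hands its $O(1)$ initial records to that host.

Finally, the root chooses a $w$-wise independent hash function $\varphi$ from keys to hosts, with $w=\Theta(\log n)$.
For example, it can use the last $\log n'$ bits of a random polynomial of degree less than $w$ over a binary field of polynomial size.
The description consists of $O(\log n)$ messages and is broadcast over the tree in $O(\log n)$ rounds.

\paragraph*{Link steps and segment operations.}
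In a link step, each host sends and receives $O(B)$ messages.
In a segment operation, each host first combines its own values within each interval.
At most two intervals extend beyond a given host.
Each interval covers at most $\Delta$ consecutive hosts, which aggregate and then broadcast the maximum over a $d$-ary tree whose edges have the known offsets $jd^t$.
This takes $O(1+\log_d\Delta)$ rounds with $O(d)$ messages per host per round.

\paragraph*{Table operations.}
Write host numbers with $L=\lceil\log_dn'\rceil=O(\log n/\log\log n)$ digits in base $d$, least significant first.
The last digit may have a smaller range.
Each host first combines its records with equal keys into one record carrying their minimum and sum.

In step $t=1,\ldots,L$, the at most $d$ hosts that differ only in digit $t$ form a \emph{block}.
They know each other's IDs.
They sort their records by key and current host, combine the records of each key $\kappa$, and send the result to the host of the block that agrees with $\varphi(\kappa)$ in digit $t$.

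We first bound the load.
After step $t$, a host holds a record with key $\kappa$ only if its first $t$ digits agree with $\varphi(\kappa)$, and $\kappa$ originated at a host with the same remaining digits.
Let $D$ be the number of possible values of the first $t$ digits.
There are $O(DB)$ keys of such origin, and each satisfies the first condition with probability $1/D$.
The load $Y$ is thus a sum of $w$-wise independent indicators with mean at most $\mu=O(B)$.
As in~\cite{SSS}, $\Ex\binom Yw\le\mu^w/w!$, and Markov's inequality gives $\Pr[Y\ge2\mu+w]\le2^{-w}$.
So all loads are $O(\log n)$ w.h.p.

For sorting in a block we use columnsort~\cite{Lei}.
It sorts $d'$ columns of height $h$, where $h\ge2d'^2$ is a multiple of $2d'$, by a constant number of column sorts and fixed permutations.
Each host holds one column, padded to a common height $h=O(\log n)$.
This is possible because $d^2=o(\log n)$, and the sort takes $O(1)$ rounds.
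A key occurs at most $d$ times in a block, so after sorting its records lie on at most two consecutive hosts and are combined in $O(1)$ rounds.
The load bound covers the final delivery.

After step $L$, host $\varphi(\kappa)$ has the minimum and the sum for $\kappa$.
We return them by running all steps backwards.
Each combined record represents the occurrences of its key in an interval of positions, and its constituents represent consecutive subintervals.
The backward pass can therefore also give each constituent the sum of the values that precede it.
The operation takes $O(L)$ rounds.

When no capacity is exceeded, the results do not depend on $\varphi$.
The keys of later operations are therefore independent of $\varphi$, and a union bound shows that one hash function serves all operations.
\qed

\section{Grouping and random shifts}

\subsection{Proof of Lemma~\ref{lem:group}}
\label{app:group}
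Replace each vertex $v$ by a path of $\max\{1,\deg v\}$ \emph{copies}, and color its edges alternately $1$ and $2$.
Attach each edge of $H$ to its own copy at each endpoint, and color it $3$.
There are at most $2m$ copies.
Color $c$ defines an involution $\pi_c$ of the copies, which exchanges the ends of each edge of that color and fixes all other copies.
A word $c_1\cdots c_\ell$ over $\{1,2,3\}$ defines a walk from any copy, by applying $\pi_{c_1},\ldots,\pi_{c_\ell}$ in turn.

Let $t=s^2$.
Call a word \emph{universal} if, in every graph given by three involutions and from every start, its walk visits the whole component or at least $t$ distinct points.
We claim that a random word of length $\ell=O(t^3\log t)$ is universal with probability at least $1/2$.
The argument is that of~\cite{AKLLR}.
On a connected graph with at most $t$ points, the walk is the simple random walk of a $3$-regular multigraph with loops, whose expected cover time is $O(t^2)$.
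Each block of $O(t^2)$ letters therefore covers the graph with probability at least $1/2$.
There are $2^{O(t\log t)}$ such graphs and starts, so $O(t\log t)$ blocks cover all of them with probability at least $1/2$.

A word that covers all these graphs is universal.
Otherwise, some walk visits a set $U$ of fewer than $t$ points that is not a whole component.
Restrict the involutions to $U$ and one adjacent point, fixing each point whose partner is removed.
The walk is unchanged and fails to cover this connected graph with at most $t$ points, a contradiction.
All hosts compute the lexicographically first universal word of length $\ell$ locally.

Sample each copy independently with probability $1/s$.
Order the copies with the sampled ones first, breaking ties by name.
The \emph{label} of a vertex is the earliest copy in this order among those visited by the walk from its first copy.
The groups are the classes of equal labels, so each lies in one component.

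A component with at most $t$ copies is a single group.
This includes every component with at most $s$ vertices, which proves (1), and at most $m/s$ further components.
In a component with more than $t$ copies, the label of a vertex is unsampled with probability at most $(1-1/s)^t\le1/s$.
The expected number of groups in these components is at most $2m/s+m/s$, which proves (2).

To compute the labels, create a record $(x,j)$ for every copy $x$ and every $0\le j\le\ell$.
Use table operations to link $(x,j-1)$ and $(\pi_{c_j}(x),j)$ in both directions.
Since each $\pi_c$ is a permutation, the links form disjoint paths.
Pointer jumping finds the earliest copy on every path in $O(\log\ell)=O(\log z)$ link steps.
The number of positions is $O(m\ell)=mz^{O(1)}$.
\qed

\subsection{Proof of Lemma~\ref{lem:shift}}
\label{app:shift}
(1) We use an integer version of the clustering in~\cite{MPX,EN}.
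Each vertex $u$ independently draws a shift $\delta_u$ with $\Pr[\delta_u\ge j]=z^{-j}$ for integers $j\ge0$.
Shifts are truncated at an integer $h=O(\log n/\log z)$ with $z^h\ge N^2$.
Vertex $y$ joins the cluster of the vertex $u$ in its component that maximizes the pair $(\delta_u-\operatorname{dist}(u,y),u)$.
Let $a(y)$ be the first entry of the maximal pair.

If $y\ne u$ joins the cluster of $u$, then so does the next vertex on a shortest path from $y$ to $u$, since a better choice for that vertex would also be better for $y$.
That vertex has $a$-value $a(y)+1$.
Ordering each cluster by decreasing $a$-value, with ties broken by name, thus gives an ordered clustering.

We bound the size of its scan, first ignoring truncation.
Fix a non-isolated vertex $y$.
For $u$ in its component, put $a_u=\delta_u-\operatorname{dist}(u,y)$ and $b_u=\max_{u'\ne u}a_{u'}$.
If the cluster of $u$ contains a neighbor $x$ of $y$, then
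\[
a_u\ge a(x)-1\ge a(y)-2\ge b_u-2.
\]
For every integer $j$ we have $\Pr[\delta_u\ge j-3]\le z^3\Pr[\delta_u\ge j]$.
Conditioning on the other shifts gives
\[
\Pr[a_u\ge b_u-2]\le z^3\Pr[a_u\ge b_u+1].
\]
The events $a_u\ge b_u+1$ are disjoint for different $u$, so $y$ selects at most $z^3$ edges in expectation.
Truncation changes some shift with probability at most $1/N$, and a scan has at most $N^2$ edges.
The expected size is therefore at most $z^3N+N\le2z^3N$.

For the implementation, store the edge records of each vertex in an interval of length at most $\Delta$, and link the two records of each edge.
Vertex $y$ starts with the pair $(\delta_y,y)$.
In each iteration, it takes the maximum of its own pair and its neighbors' pairs with their first entries decreased by one.
An iteration consists of one link step and one segment operation.
Since $a(y)\ge0$, the maximizing vertex is within distance $h$ of $y$, so $h$ iterations suffice.
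A table operation whose keys are pairs of a vertex and an adjacent cluster then selects the edges.

(2) Discard loops, and split each vertex into as few vertices of degree at most $\Delta$ as possible by distributing its edges among them.
The result has at most $N+2m/\Delta$ vertices.
Apply (1) to it.
By Lemma~\ref{lem:scan}, the ends of every edge are joined by selected edges in the split multigraph, and hence also in $J$.
\qed

\end{document}
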